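# Flattening Random Trees: Dimension Reduction in ℓ₁ from Probabilistic Tree Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite metric has *probabilistic tree distortion* at most $D$ if some random tree never shrinks a distance and stretches each one by at most $D$ in expectation. Charikar and Sahai pointed out that this gives no immediate dimension reduction in $\ell_1$, since every tree may stretch some pair enormously. For $K_{2,3}$-free graphs they constructed, by a method they called flattening, trees that never stretch a distance.

We show that the first kind of embedding always yields the second. Every finite metric of probabilistic tree distortion $D$ has a random map into a tree that never increases a distance, and that preserves each distance within a factor $O(D^5)$ with constant probability. The bound depends on neither the number of points nor the aspect ratio.

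Consequently, such a metric on $n$ points is within $O(D^5)$ of an average of $O(\log n)$ trees. It embeds into $\ell_1^{O(\log^2 n)}$ with distortion $O(D^5)$, and into Euclidean space with distortion $O(D^5\sqrt{\log\log n})$. For bounded $D$, the Euclidean bound is optimal in the worst case, the number of trees is optimal up to $\log\log n$ factors, and complete binary trees are the only obstruction to bounded Euclidean distortion.

## 1. Introduction

The Johnson-Lindenstrauss lemma [18] represents any $n$ points of Euclidean space in $O(\log n)$ dimensions with small distortion. Brinkman and Charikar [7] showed that in $\ell_1$, constant distortion can require $n^{\Omega(1)}$ dimensions. It remains to understand *which* metrics embed into $\ell_1$ with polylogarithmic dimension and constant distortion. The systematic study of this question was begun by Charikar and Sahai [10].

A standard way to embed a finite metric $(X,d)$ into $\ell_1$ is to go through trees [3, 4]. We say that $X$ has *probabilistic tree distortion* at most $D$ if there is a random weighted tree $T$ containing $X$ such that, for all $x,y\in X$,

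$$d_T(x,y)\ge d(x,y)\ \text{ always},\qquad \mathbf E[d_T(x,y)]\le D\,d(x,y). \tag{1}$$

Each tree has a low dimensional embedding, so one would like to sample a few trees and concatenate. As observed in [10, Section 4], this fails even for the $n$-cycle. Deleting a random edge satisfies (1) with $D=2$, but it takes $\Omega(n)$ samples to dilute the stretch of a deleted edge.

Sampling does work when the inequalities are reversed, so that no tree increases a distance and each distance survives with constant probability. We call such a distribution a *flattening*, after the operation on cycles used in [10]. We ask whether (1) alone guarantees that a flattening exists.

**Known results:** Charikar and Sahai obtained constant distortion in $O(\log^2 n)$ dimensions for trees, circular decomposable metrics and $K_{2,3}$-free graphs, using the structure of each class. Lee, de Mesmay and Moharrami [21] reduced the dimension for trees to $O(\log n)$. Graphs of bounded pathwidth [1] and doubling trees [16] embed into Euclidean space with constant distortion, and hence into $\ell_1^{O(\log n)}$.

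Property (1) always holds with $D=O(\log n)$ [13]. It holds with bounded $D$ for outerplanar graphs [17], $k$-outerplanar graphs with fixed $k$ [11], graphs of bounded pathwidth [24], and various hyperbolic spaces [14]. Chang, Conroy, Eliot, Le and Vinayak [9] recently obtained $D=k^{O(1)}$ for $k$-outerplanar graphs. Krauthgamer, Lee and Rika [19] obtained $D=O(\log(\gamma+1))$ for the vertices on $\gamma$ faces of a planar graph. We know of no earlier result that derives dimension reduction from (1) itself.

**Our results:** We prove that every finite metric satisfying (1) has a flattening with distortion $O(D^5)$ (Theorem 1). For an $n$-point metric satisfying (1), this has the following consequences.

- It is within a factor $O(D^5)$ of an average of $O(\log n)$ tree metrics, and it embeds into $\ell_1^{O(\log^2 n)}$ with distortion $O(D^5)$ (Theorem 2). Up to the constants in the distortion, this contains all three classes of [10].
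- It embeds into Euclidean space with distortion $O(D^5\sqrt{\log\log n})$ (Theorem 3). For bounded $D$, this matches Matoušek's optimal bound for a single tree [26].
- If $D$ is bounded, its Euclidean distortion is bounded unless it contains deep complete binary trees with bounded distortion (Theorem 4). This extends theorems of Lee, Naor and Peres [23] and of Gupta, Krauthgamer and Lee [16] about trees.

Two trees suffice for $K_{2,3}$-free graphs [10]. In general, $\Omega(\log n/(\log\log n)^2)$ trees can be necessary even when $D\le 6$ (Theorem 5).

**Techniques:** We draw two independent trees from (1) and use one to locate the places where the other stretches distances badly. A given point is unlikely to be affected at a given scale, but the number of scales is unbounded. We therefore divide the scales around each point into *generations*, and build new trees on small *patches* in each generation.

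To keep the generations from adding up, each map must be constant on all later patches. The main step is to show that this is affordable. A new generation begins only where bad stretching is likely, and a short route passes through few such places.

Several ideas are borrowed. Retaining a map where a maximal function is small, and then extending it, is Lipschitz truncation [2]. Restarting at stopping scales follows corona decompositions [12]. Collapsing sets that curves rarely meet appears in work on unrectifiable sets, such as Bate's [5]. Trees are built from nested separated sets in [20], and random tree-like subsets are used in [27].

**Organization:** Section 2 constructs patches and Section 3 defines the generations. Section 4 shows that patches can be contracted cheaply. Section 5 proves the flattening theorem, Section 6 derives the embeddings, and Section 7 gives lower bounds.

## 2. Trees and Patches

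Trees are finite and weighted. When a tree is the target of a map, we regard its edges as line segments. We write $\mathrm{Ball}(x,r)$ for the closed ball in $X$, and assume $|X|\ge2$.

We use Gupta's theorem [15]: for every subset $Y$ of the vertices of a tree $T$, there is a tree $T'$ with vertex set $Y$ such that $d_T\le d_{T'}\le 8d_T$ on $Y$. After replacing $D$ by $8D$, we may therefore assume that every tree in (1) has vertex set $X$. By Carathéodory's theorem, we may also assume that the distribution has finite support. We root all these trees at a fixed point of $X$.

We make no attempt to optimize constants. Put

$$\beta=500D^2,\qquad \kappa=\frac1{16D\beta},\qquad K=10^6D^2\beta,\qquad \eta=K^{-2},\qquad \Lambda=128DK .$$

Then $\Lambda=O(D^5)$, and

$$\kappa\le\frac1{100},\qquad \eta\le\frac\kappa9,\qquad 15\Lambda\eta\le\frac12,\qquad \Big(1+\log_2\frac1\eta\Big)\frac DK\le\frac1{100}. \tag{2}$$

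The following extension property of trees is standard.

**Lemma 1** *Let $(Y,\sigma)$ be a pseudometric space and $\tau$ a tree. Every $L$-Lipschitz map $f$ from a subset of $Y$ to $\tau$ has an $L$-Lipschitz extension to $Y$.*

**Proof:** It suffices to add one point $y$ at a time. For each $z$ in the current domain, take the ball of radius $L\sigma(y,z)$ about $f(z)$. These balls intersect pairwise by the triangle inequality. Pairwise intersecting compact subtrees have a common point, and we take such a point as $f(y)$. ∎

We next obtain well separated clusters from (1). This is a passage from separating to padded partitions (see [22] for these notions), and we do not claim it as new.

**Lemma 2** *For every $\Delta>0$ there is a random family of subsets of $X$, of diameter at most $64D^2\Delta$ and at mutual distance greater than $\Delta$, that covers each point with probability at least $1/2$.*

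**Proof:** Given $w>0$, draw $T$ and divide the depths in $T$ into bands of width $w$, with a uniformly random offset. Let $c_w(x)$ be the highest ancestor of $x$ in the band of $x$. If the path from $x$ to $y$ stays in one band, then $c_w(x)=c_w(y)$. Hence

$$d(x,c_w(x))\le w,\qquad \Pr[c_w(x)\ne c_w(y)]\le D\,d(x,y)/w .$$

Let $a$ and $b$ be independent maps of this kind, with widths $4D\Delta$ and $32D^2\Delta$. Given $b$, call $x$ *settled* if $\Pr_a[b(a(x))\ne b(x)]\le1/4$. Averaged over $b$, this probability is at most $1/8$. So $x$ is settled with probability at least $1/2$.

Suppose that $x,y$ are settled and $d(x,y)\le\Delta$. Since $\Pr[a(x)\ne a(y)]\le 1/4$, some $a$ satisfies $b(x)=b(a(x))=b(a(y))=b(y)$. The fibers of $b$ on the settled points therefore form the required family. ∎

We need a version in which the scale varies from point to point.

**Lemma 3** *Let $m:X\to[0,\infty)$ be $\frac1{100}$-Lipschitz. There is a random family of nonempty sets $P\subseteq X$, called patches, each with a margin $m_P>0$, such that:*

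*(a) $\operatorname{diam}P\le\beta m_P$, and $m_P/2\le m(z)\le3m_P$ for all $z\in P$.*

*(b) Distinct patches satisfy $d(P,P')\ge\max(m_P,m_{P'})$.*

*(c) If $m(x)>0$, then with probability at least $1/4$ some patch $P$ contains $\mathrm{Ball}(x,3m_P)$.*

**Proof:** Choose a random parity. For each integer $j$ of that parity, put $\mu=2^j$ and apply Lemma 2 with $\Delta=7\mu$. Intersect each resulting set with $\{\mu\le m<2\mu\}$, and call the nonempty intersections *cores*. The patches are the closed $3\mu$-neighborhoods of the cores, with margin $\mu$.

Properties (a) and (c) are immediate, as is (b) for equal margins. If the margins are $\mu$ and $\mu'\le\mu/4$, then $m$ differs by at least $\mu/2$ between the two cores. The cores are thus at distance at least $50\mu$, which gives (b). ∎

## 3. Steep Scales and Generations

Let $T$ and $U$ be independent trees drawn from (1). A *scale* is a number $2^j$ with $j\in\mathbb Z$. We say that $x$ is *steep at scale $t$* if it has an ancestor $z$ in $T$ with

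$$d_T(x,z)\le t\qquad\text{and}\qquad d_U(x,z)>Kt .$$

For an interval $I$, let $q(x,I)$ be the probability, over $T$ and $U$, that $x$ is steep at some scale in $I$.

Give each edge $uv$ of $T$ the *weight* $d_U(u,v)$. Conditioned on $T$, the expected weight is at most $D\,d(u,v)\le D\,d_T(u,v)$. If $x$ is steep at scale $t$, then the longest upward path from $x$ of $T$-length at most $t$ has weight greater than $Kt$. By Markov's inequality, this has probability at most $D/K$. So by (2),

$$q(x,[\eta s,s])\le\tfrac1{100}\qquad\text{for all } s\ge0. \tag{3}$$

### 3.1. A short walk meets few steep points

Over a long range of scales, the union bound behind (3) is useless. The next lemma, a weak type maximal inequality, replaces it.

**Lemma 4** *Let $y_1,\dots,y_r$ lie on a walk in $X$ of $d$-length at most $L$, and let $t_1,\dots,t_r>0$ satisfy $q(y_k,[t_k,L])>\frac1{100}$. Suppose that for some 1-Lipschitz $\varphi:X\to\mathbb R$, the intervals $J_k=[\varphi(y_k)-t_k,\varphi(y_k)+t_k]$ are pairwise disjoint. Then*

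$$\sum_k t_k\le 600D^2L/K .$$

**Proof:** Let $H$ be the union of all upward paths in $T$ that start at some $y_k$ and have $T$-length at most $L$. Then $H$ lies in the subtree spanned by the $y_k$, together with one path of length at most $L$ above the top of that subtree. The subtree is covered by the $T$-paths between consecutive points of the walk. So the expected $T$-length of $H$ is at most $DL+L$, and its total weight $V$ satisfies $\mathbf E[V]\le2D^2L$.

Fix $T$ and $U$. Let $S$ be the set of $k$ for which $y_k$ is steep at some scale $a_k\in[t_k,L]$. For $k\in S$, choose an upward path $\pi_k$ from $y_k$ of $T$-length at most $a_k$ and weight greater than $Ka_k$.

Go through $S$ in nonincreasing order of $a_k$, selecting $k$ if $\pi_k$ is disjoint from the paths already selected. The selected paths are disjoint and lie in $H$, so their scales $a_i$ sum to at most $V/K$.

For each $k\in S$, the path $\pi_k$ meets a selected path $\pi_i$ with $a_i\ge a_k\ge t_k$. Then $d(y_k,y_i)\le d_T(y_k,y_i)\le2a_i$, and so

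$$J_k\subseteq[\varphi(y_i)-3a_i,\ \varphi(y_i)+3a_i].$$

Since the $J_k$ are disjoint, $\sum_{k\in S}t_k\le3V/K$. Each $k$ lies in $S$ with probability greater than $1/100$, and the lemma follows on taking expectations. ∎

### 3.2. Breaking the scales into generations

At each point we descend through the scales until steepness has become likely, and then start a new generation. The resulting functions depend only on the distribution (1), and are not random.

**Lemma 5** *There are 1-Lipschitz functions $s_0,s_1,\ldots:X\to[0,\infty)$, with $s_1\equiv\operatorname{diam}X$ and $s_g\equiv0$ for large $g$, such that:*

*(a) $s_{g+1}\le\eta s_g$.*

*(b) $q\big(x,(s_{g+1}(x),s_g(x)]\big)\le\frac1{100}$ for all $x$.*

*(c) If $g\ge2$ and $s_g(z)>0$, there is a point $y$ for which the number $t=s_g(z)+d(z,y)$ satisfies*

$$t\le\eta s_{g-1}(y)\qquad\text{and}\qquad q\big(y,[t,s_{g-1}(y)]\big)>\tfrac1{100}.$$

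**Proof:** Put $s_1=\operatorname{diam}X$ and $s_0=s_1/\eta$. For $g=0$, (b) follows from (3).

Given $s_g$ with $g\ge1$, let $t(y)$ be the largest scale $t\le s_g(y)$ with $q(y,[t,s_g(y)])>1/100$. Put $t(y)=0$ if there is none. By (3), $t(y)\le\eta s_g(y)$. Define

$$s_{g+1}(x)=\max_{y\in X}\big(t(y)-d(x,y)\big).$$

This function is 1-Lipschitz. It satisfies $s_{g+1}(x)\ge t(x)\ge0$, so (b) follows from the maximality of $t(x)$. For (a), note that

$$t(y)-d(x,y)\le\eta\big(s_g(x)+d(x,y)\big)-d(x,y)\le\eta s_g(x).$$

For (c), take a point $y$ attaining the maximum.

Finally, no point is steep at a scale below the smallest distance in $X$. Once $s_g$ is everywhere below that distance, $s_{g+1}\equiv0$. ∎

## 4. Contracting the Patches

Choose $g_0\in\{0,1,2,3\}$ uniformly, and call $g\ge0$ *active* if $g\equiv g_0\pmod 4$. For each active $g$, apply Lemma 3 to the function $m_g=\kappa s_g$. The resulting sets are the *patches of generation $g$*.

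For active $h$, let the *$h$-cost* of a step from $u$ to $v$ be $0$ if $u$ and $v$ lie in a common patch of generation at least $h$, and $d(u,v)$ otherwise. Let $\sigma_h(x,y)$ be the least $h$-cost of a walk from $x$ to $y$. Thus $\sigma_h\le d$ is the pseudometric obtained by contracting all these patches.

The next lemma says that contraction preserves large distances, however many generations are involved.

**Lemma 6** *For every outcome of the patches and every active $h\ge4$,*

$$\sigma_h(x,y)\ge d(x,y)/4\qquad\text{whenever } d(x,y)\ge s_{h-1}(x).$$

**Proof:** We use downward induction on $h$. For large $h$ there are no patches to contract, and $\sigma_h=d$. Assume the lemma for $h+4$.

Let $R=d(x,y)>0$ and $\varphi=d(x,\cdot)$. Take a walk from $x$ to $y$ and stop it at the first point with $\varphi\ge R$. We show that its $h$-cost is at least $R/4$.

*Segments.* Write $m=m_h$ and $r(z)=5\beta m(z)$. Put $z_0=x$. Let $z_{k+1}$ be the first point of the walk after $z_k$ at distance greater than $r(z_k)$ from $z_k$. If there is none, let $z_{k+1}$ be the end of the walk, and call this last segment *incomplete*. We stop on reaching the end of the walk.

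Put $\ell_k=d(z_k,z_{k+1})>0$. The segment from $z_k$ to $z_{k+1}$ is *long* if $\ell_k>2r(z_k)$, and *short* otherwise.

Consider a segment starting at $z=z_k$. Each of its steps starts at a point $u$ with $d(z,u)\le r(z)$. Since $m$ is $\kappa$-Lipschitz and $5\beta\kappa\le1/2$,

$$m(z)/2\le m(u)\le 3m(z)/2. \tag{4}$$

By Lemma 3(a), a patch of generation at least $h$ that contains such a point $u$ has diameter at most $2\beta m(u)\le3\beta m(z)$.

*A long segment costs at least $\ell_k/2$.* Its last step has length at least $\ell_k-r(z)$, which exceeds both $r(z)$ and $\ell_k/2$. This step is too long to lie in a patch of generation at least $h$, so it is paid in full.

*A complete short segment costs at least $\ell_k/(240\beta)$.* Delete the steps that lie inside a patch of generation exactly $h$. The segment falls into portions, some of which may be single points. We claim that the ends of some portion are at distance at least $m(z)/6$.

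- Suppose that the deleted steps involve two different patches. Then some portion joins such a patch $P$ to another one. By Lemma 3(a,b) and (4), its ends are at distance at least $m_P\ge m(z)/6$.
- Suppose that they involve at most one patch. Then the distances between the ends of the first portion and between the ends of the last portion sum to at least $\ell_k-3\beta m(z)>2\beta m(z)$.

This proves the claim. If this portion starts at $u$, then by (4) and (2),

$$m(z)/6\ge\kappa s_h(u)/9\ge s_{h+3}(u).$$

The $h$-cost of the portion equals its $(h+4)$-cost. By induction, this is at least $m(z)/24$. Since $\ell_k\le10\beta m(z)$, the stated bound follows.

Every complete segment thus costs at least $\ell_k/(240\beta)$. If the $\ell_k$ of the complete segments sum to at least $60\beta R$, we are done. Assume that they sum to less.

*Short segments make little progress.* Let segment $k$ be short. Then $0<\ell_k\le2r(z_k)\le s_h(z_k)$. Lemma 5(c) provides a point $y_k$ and a number $t_k=s_h(z_k)+d(z_k,y_k)$. Both $z_k$ and $z_{k+1}$ are within $t_k$ of $y_k$. So both of their $\varphi$-values lie in

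$$J_k=[\varphi(y_k)-t_k,\ \varphi(y_k)+t_k].$$

Since $s_{h-1}(x)\le R$ and $d(x,z_k)<R$,

$$s_{h-1}(y_k)\le2R+t_k\le2R+\eta s_{h-1}(y_k).$$

Hence $s_{h-1}(y_k)\le3R$ and $t_k\le R$. It follows that $J_k\subseteq[-R,3R]$ and $q(y_k,[t_k,3R])>1/100$.

Choosing greedily by length, take a disjoint subfamily $\{J_k:k\in\mathcal K\}$ whose threefold dilations cover all the $J_k$. Disjointness gives $\sum_{\mathcal K}t_k\le2R$.

Follow the points $z_0,z_1,\ldots$ through the complete segments, with a detour from $z_k$ to $y_k$ and back for each $k\in\mathcal K$. This walk has length at most $60\beta R+4R\le64\beta R$. Lemma 4, with $L=64\beta R$, gives

$$\sum_{k\in\mathcal K}t_k\le\frac{600D^2\cdot64\beta R}{K}\le\frac R{12}.$$

The union of all the $J_k$ therefore has measure at most $6\sum_{\mathcal K}t_k\le R/2$.

The intervals between $\varphi(z_k)$ and $\varphi(z_{k+1})$, over all segments, cover $[0,R]$. Short segments cover measure at most $R/2$. So the $\ell_k$ of the long segments sum to at least $R/2$, and these segments cost at least $R/4$. ∎

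## 5. Flattening a Distribution on Trees

We now draw one tree $U$ from (1), independently of $g_0$ and the patches. From $U$ we extract a tree for each patch, and then we glue these trees together.

### 5.1. A tree for each patch

Put $\rho_g=\eta s_{g+2}$, so that $\rho_g\ge s_{g+3}$. Given $U$, call a point $z$ *$g$-calm* if

$$\Pr_T\big[z\text{ is steep at some scale in }[\rho_g(z),s_g(z)]\big]\le1/4 .$$

This range is the union of two ranges from Lemma 5(b) and one from (3). Hence $q(z,[\rho_g(z),s_g(z)])\le3/100$, and Markov's inequality gives

$$\Pr_U[z\text{ is not }g\text{-calm}]\le 12/100. \tag{5}$$

Let $P$ be a patch of generation $g$. Let $a_P$ be its first point in a fixed ordering of $X$, and define

$$Y_P=\{z:\ \mathrm{Ball}(z,2m_P)\subseteq P,\ \ z\text{ is }g\text{-calm},\ \ d_U(z,a_P)\le Km_P\},$$

$$O_P=\{z:\ \mathrm{Ball}(z,m_P)\not\subseteq P\}.$$

The set $O_P$ contains $X\setminus P$. Every point of $Y_P$ is at distance greater than $m_P$ from every point of $O_P$.

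Go through $Y_P$ in nondecreasing order of $\rho_g$, keeping $z$ unless a point already kept lies within $\rho_g(z)$ of it. Call the resulting set $N_P$. Each $z\in Y_P$ is within $\rho_g(z)$ of $N_P$, and distinct $z,w\in N_P$ satisfy

$$d(z,w)>\max(\rho_g(z),\rho_g(w)). \tag{6}$$

**Lemma 7** *There are a tree $\tau_P$ with root $o_P$ and a map $f_P:X\to\tau_P$ such that:*

*(a) The vertex set of $\tau_P$ is $N_P$ (or a single point, if $N_P$ is empty). On $N_P$ we have $d\le d_{\tau_P}\le\Lambda d$. Moreover, $\operatorname{diam}\tau_P\le16Km_P$.*

*(b) $f_P$ is the identity on $N_P$, and equals $o_P$ on $O_P$.*

*(c) $f_P$ is $4\Lambda$-Lipschitz with respect to $\sigma_{g+4}$. In particular, it is $4\Lambda$-Lipschitz with respect to $d$, and it is constant on every patch of a later generation.*

**Proof:** If $N_P$ is empty, take a constant map. Otherwise, let $z,w\in N_P$ be distinct, and let $t$ be the least scale with $t\ge4D\,d(z,w)$. By Lemma 3(a),

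$$d(z,w)\le\beta m_P\le2\beta\kappa s_g(z)=s_g(z)/(8D).$$

Together with (6), this shows that $t\in[\rho_g(z),s_g(z)]$. The same holds for $w$.

Over the choice of $T$, each of the following events has probability at most $1/4$: $z$ is steep at scale $t$; $w$ is steep at scale $t$; $d_T(z,w)>t$. Choose a tree $T$ for which none occurs. The least common ancestor of $z$ and $w$ in $T$ is then within $U$-distance $Kt$ of both. Therefore

$$d(z,w)\le d_U(z,w)\le2Kt\le16DK\,d(z,w).$$

Also, $N_P$ has $U$-diameter at most $2Km_P$. Applying Gupta's theorem to $N_P\subseteq U$ gives (a). Choose any vertex as the root.

Define $f_P$ on $N_P\cup O_P$ by (b). For distinct $z,w\in N_P$, (6) gives $d(z,w)>s_{g+3}(z)$. So Lemma 6 yields

$$d_{\tau_P}(z,w)\le\Lambda d(z,w)\le4\Lambda\,\sigma_{g+4}(z,w).$$

For $z\in N_P$ and $w\in O_P$, we have $d(z,w)>m_P\ge\kappa s_g(z)/3\ge s_{g+3}(z)$. So Lemma 6 yields

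$$d_{\tau_P}(z,o_P)\le16Km_P\le64K\,\sigma_{g+4}(z,w)\le4\Lambda\,\sigma_{g+4}(z,w).$$

Lemma 1 now extends $f_P$ to $X$. ∎

### 5.2. Gluing the trees

Write $d_P(x,y)=d_{\tau_P}(f_P(x),f_P(y))$. Sums over $P$ range over the patches of all active generations.

**Lemma 8** *There are a tree $\Theta$ and a map $\Phi:X\to\Theta$ with $d_\Theta(\Phi(x),\Phi(y))=\sum_Pd_P(x,y)$ for all $x,y$.*

**Proof:** Start with a one-point tree. Add the patches in order of generation, maintaining the identity for the patches added so far.

When $P$ is reached, every earlier map $f_{P'}$ is constant on $P$. This follows from Lemma 7(c) if $P'$ has an earlier generation, and from Lemma 7(b) if it has the same generation. Thus the current $\Phi$ sends $P$ to a single point. Attach $\tau_P$ to that point by its root, and redefine $\Phi$ to be $f_P$ on $P$. Since $f_P=o_P$ outside $P$, each distance increases by exactly $d_P(x,y)$. ∎

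**Lemma 9** *For every outcome and all $x,y$, we have $\sum_Pd_P(x,y)\le9\Lambda\,d(x,y)$.*

**Proof:** By Lemma 7(b), a patch $P$ contributes only if it contains $\mathrm{Ball}(x,m_P)$ or $\mathrm{Ball}(y,m_P)$.

Consider the patches that contain $\mathrm{Ball}(x,m_P)$. There is at most one in each generation. By Lemmas 3(a) and 5(a), each of their margins is at most $6\eta\le1/2$ times the preceding one.

Those with $m_P\ge d(x,y)$ contain both $x$ and $y$. By Lemma 7(c), only the latest of them can contribute, and it contributes at most $4\Lambda d(x,y)$. Those with $m_P<d(x,y)$ contribute at most $16Km_P$ each, and so at most $32Kd(x,y)$ in total.

The same bounds hold with $y$ in place of $x$, and $2(4\Lambda+32K)\le9\Lambda$. ∎

**Lemma 10** *For all $x\ne y$, with probability at least $1/32$ some patch satisfies $d_P(x,y)\ge d(x,y)/2$.*

**Proof:** Let $R=d(x,y)$, and let $g\ge0$ be the largest integer with $R\le s_{g+1}(x)$. Then $s_{g+2}(x)<R$ and $s_{g+2}(y)<2R$. So $\rho_g(x)+\rho_g(y)\le3\eta R$.

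With probability at least $1/16$, generation $g$ is active and has a patch $P$ containing $\mathrm{Ball}(x,3m_P)$. Condition on such an outcome of the patches. We have

$$R\le\eta s_g(x)\le m_g(x)/3\le m_P,$$

so $P$ contains the balls of radius $2m_P$ about both $x$ and $y$.

By Markov's inequality, $\Pr[d_U(x,a_P)>Km_P]\le D\beta/K\le1/100$, and likewise for $y$. Together with (5), this shows that both points lie in $Y_P$ with probability at least $1/2$.

In that case, choose $x',y'\in N_P$ within $\rho_g(x)$ of $x$ and $\rho_g(y)$ of $y$, respectively. By Lemma 7 and (2),

$$d_P(x,y)\ge d(x',y')-4\Lambda\cdot3\eta R\ge R-15\Lambda\eta R\ge R/2. \qquad ∎$$

Dividing all lengths in $\Theta$ by $9\Lambda$, we obtain our main result.

**Theorem 1** *There is an absolute constant $C$ with the following property. If a finite metric $(X,d)$ has probabilistic tree distortion at most $D$, then there are a random tree $\Theta$ and a random map $\Phi:X\to\Theta$ such that, for all $x,y\in X$,*

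$$d_\Theta(\Phi(x),\Phi(y))\le d(x,y)\ \text{ always},\qquad \Pr\Big[d_\Theta(\Phi(x),\Phi(y))\ge\frac{d(x,y)}{CD^5}\Big]\ge\frac1{32}.$$

## 6. Dimension Reduction and Embeddings in ℓ_p norms

### 6.1. Few trees and few dimensions

Let $|X|=n$, and draw $O(\log n)$ independent maps from Theorem 1. By the Chernoff bound and a union bound, there is an outcome in which every pair is preserved within a factor $CD^5$ by at least a $1/64$ fraction of the maps. None of the maps increases a distance.

Each tree can be reduced to the subtree spanned by the image of $X$, which needs at most $2n$ vertices. By [21, Theorem 1.1], such a tree embeds into $\ell_1^{O(\log n)}$ with distortion $2$. Concatenating these embeddings gives the following.

**Theorem 2** *Every $n$-point metric of probabilistic tree distortion at most $D$ is within a factor $O(D^5)$ of an average of $O(\log n)$ tree pseudometrics, none of which increases a distance. It embeds into $\ell_1^{O(\log^2n)}$ with distortion $O(D^5)$.*

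Matoušek [26] showed that, for fixed $1<p<\infty$, every $n$-vertex tree embeds into $\ell_p$ with distortion $O((\log\log n)^{\min(1/2,1/p)})$. Apply this to the same trees and take the normalized $\ell_p$-sum. Each pair is preserved by a $1/64$ fraction of the summands, so the sum loses only a further factor $64^{1/p}$. For $p=2$, we can follow this with a Gaussian projection into $\ell_1^{O(\log n)}$.

**Theorem 3** *For fixed $1<p<\infty$, every $n$-point metric of probabilistic tree distortion at most $D$ embeds into $\ell_p$ with distortion*

$$O\big(D^5(\log\log n)^{\min(1/2,1/p)}\big).$$

*It also embeds into $\ell_1^{O(\log n)}$ with distortion $O(D^5\sqrt{\log\log n})$.*

Substituting the bounds on $D$ from [9] and [19], we get:

**Corollary 1** *Let $X$ be a set of $n$ vertices of a weighted planar graph. Then $X$ embeds into $\ell_1^{O(\log^2n)}$ with distortion $A$, and into $\ell_2$ with distortion $O(A\sqrt{\log\log n})$, where*

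- *$A=(k+1)^{O(1)}$ if the graph is $k$-outerplanar;*
- *$A=O(\log^5(\gamma+1))$ if $X$ lies on $\gamma$ faces.*

Circular decomposable metrics fall under the case $\gamma=1$. To see this, draw each cut as a chord of a disc, and take the adjacency graph of the cells with the cut weights as edge lengths. The $K_{2,3}$-free graphs have $D=O(1)$ by [17], since each of their blocks is outerplanar or $K_4$.

### 6.2. Binary trees are the only obstruction

The trees $\tau_P$ are close to subsets of $X$ itself. This lets us say when the factor $\sqrt{\log\log n}$ can be removed.

Let $B_k$ be the complete binary tree of depth $k$. Its Euclidean distortion is $\Omega(\sqrt{\log k})$ [6]. Conversely, Lee, Naor and Peres [23] proved that there is a function $\psi$ such that every weighted tree containing no copy of $B_k$ with distortion at most $2$ has Euclidean distortion at most $\psi(k)$.

**Theorem 4** *There is an absolute constant $C'$ with the following property. Let $X$ be a finite metric of probabilistic tree distortion at most $D$ that contains no copy of $B_k$ with distortion at most $C'D^5$. Then $X$ embeds into $\ell_2$ with distortion $O(D^5\psi(k))$.*

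*In particular, the Euclidean distortion of a finite metric is bounded in terms of its probabilistic tree distortion and its doubling constant.*

**Proof:** Choose $C'$ so that $C'D^5\ge2\Lambda$. By Lemma 7(a), the vertex set of $\tau_P$ contains no copy of $B_k$ with distortion at most $2$. It therefore has a non-expanding Euclidean embedding with distortion $\psi=\psi(k)$.

Extend this embedding linearly over the edges. For each edge, add a coordinate that equals the distance to the nearer endpoint on that edge and vanishes elsewhere. The resulting map is $\sqrt2$-Lipschitz. Two points on one edge are contracted by a factor of at most $\psi$.

Now take two points on different edges, at distance $R$, and let $e$ be the sum of their distances to the nearest vertices. If $e\ge R/(4\psi)$, the new coordinates separate them by at least $e/\sqrt2$. Otherwise, the linear part separates them by at least $(R-e)/\psi-e\ge R/(2\psi)$. So all of $\tau_P$ embeds with distortion $O(\psi)$.

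Compose these embeddings with the maps $f_P$, and take the $\ell_2$-sum over $P$. By Lemma 9, the result is always $O(\Lambda)$-Lipschitz. By Lemma 10, it separates $x$ and $y$ by $\Omega(d(x,y)/\psi)$ with probability at least $1/32$. Regarding it as a map into the space of square integrable random vectors proves the first statement.

For the second statement, a copy of $B_k$ with distortion $2\Lambda$ has at least $2^k$ points and aspect ratio at most $4k\Lambda$. In a metric with doubling constant $\lambda$, such a set has at most $\lambda^{O(\log(k\Lambda))}$ points. This bounds $k$ in terms of $D$ and $\lambda$. ∎

## 7. Lower bounds

The exponent $5$ in Theorems 1 and 2 cannot be replaced by a number below $1$. Constant degree expanders have $D=O(\log n)$ [13], and need distortion $\Omega(\log n)$ in $\ell_1$ [25]. The dependence on $n$ in the Euclidean bound of Theorem 3 is optimal already for $D=1$ [6].

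The converse of Theorem 1 is false. The $n$-point square grid is a sum of two path metrics, but its probabilistic tree distortion is $\Omega(\log n)$ [8].

We now show that the number of trees in Theorem 2 is nearly optimal. Let $N\ge4$ be a power of two, and put $\alpha=1/\log_2N$ and $M=N^{2\log_2N}$. Consider

$$X=\{0,1,\dots,M\}^N,\qquad d(x,y)=\|x-y\|_\infty^{\alpha}.$$

Then $M^\alpha=N^2$, and $n=|X|$ satisfies $\log n=\Theta(N\log^2N)$.

Take a randomly shifted system of nested dyadic cubes in $\mathbb R^N$. For $x\ne y$, let $\ell(x,y)$ be the side of the smallest cube containing both points. Then $\ell^\alpha$ is an ultrametric, hence a tree metric, and $\ell^\alpha\ge d$. Moreover, $\Pr[\ell(x,y)>t]\le2N\|x-y\|_\infty/t$ for all $t>0$. Integrating,

$$\mathbf E[\ell(x,y)^\alpha]\le\frac{(2N)^\alpha}{1-\alpha}\,d(x,y)\le6\,d(x,y).$$

Suppose that maps $f_1,\dots,f_k$ from $X$ to trees $\tau_1,\dots,\tau_k$, with $k<N$, satisfy

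$$d(x,y)/N\le\sum_id_{\tau_i}(f_i(x),f_i(y))\le d(x,y).$$

Since $d\le\|\cdot\|_\infty$ on $X$, Lemma 1 extends each $f_i$ to a 1-Lipschitz map on the solid cube $([0,M]^N,\|\cdot\|_\infty)$. Together, these give a continuous map from the cube to a polyhedron of dimension less than $N$.

By the Lebesgue covering theorem, some fiber of such a map meets two opposite faces of the cube. Round the two points to nearest grid points $x,y$ on those faces. Then $d(x,y)=M^\alpha=N^2$, while $f_i(x)$ and $f_i(y)$ are at distance at most $1$ for each $i$. This gives $N\le k$, a contradiction.

**Theorem 5** *There are arbitrarily large $n$-point metrics of probabilistic tree distortion at most $6$ for which every constant factor approximation by a sum of tree pseudometrics uses $\Omega(\log n/(\log\log n)^2)$ trees.*

## 8. Conclusions

Any constant bound on probabilistic tree distortion now gives dimension reduction in $\ell_1$, with no further information about the metric or the trees. Several questions remain.

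- Can the distortion in Theorem 1 be lowered from $O(D^5)$ to $O(D)$?
- For bounded $D$, can one have constant distortion in $O(\log n)$ dimensions, as for a single tree? Theorem 2 misses this by a factor $\log n$ in the dimension, and Theorem 3 by a factor $\sqrt{\log\log n}$ in the distortion.
- Suppose that $X$ is already a subset of $\ell_1$. Can the distortion be made an absolute constant, with $D$ affecting only the dimension?
- The metrics of Theorem 5 have unbounded doubling constant. Do boundedly many trees suffice when both $D$ and the doubling constant are bounded?
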